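\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Sharp Convergence Exponents for Double-, Triple- and Quadruple-Inertial Alternating Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inertial extrapolation is the usual way to speed up alternating (cyclic block) optimization. Methods such as iPALM use two extrapolation coefficients. The triple-inertial method TIAM adds a third, which extrapolates each updated block before the other blocks read it. However, it has not been known what any choice of these coefficients can achieve. We determine the optimal exponents on convex composite problems with an arbitrary number of blocks. With $m\in\{2,3,4\}$ coefficients, the best worst-case error after $K$ sweeps is of order $K^{-(2-2/m)}$, up to a factor $(\log K)^{1-2/m}$. The optimum is over all predetermined schedules, shared by the blocks, of coefficients in $[0,1]$ and arbitrary positive step sizes. Thus double inertia cannot beat $K^{-1}$, triple inertia attains $K^{-4/3}$, Nesterov extrapolation between sweeps attains $K^{-3/2}$, and no schedule reaches $K^{-2}$. To accelerate, the third coefficient must oscillate: for bounded step sizes, a single instance holds every schedule with a monotone third coefficient to the rate $K^{-1}$, even if the schedule is chosen adaptively.
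\end{abstract}
\end{frontmatter}

\section{Introduction}

Alternating minimization (AM) splits the variables of a problem into blocks and updates them one after another. Its proximal linearized form, PALM~\cite{palm}, is a standard tool in matrix factorization and imaging, and similar schemes train neural networks without backpropagation. Since plain sweeps converge slowly, they are commonly combined with inertia. The methods of Xu and Yin~\cite{xuyin}, iPALM~\cite{ipalm} and mDLAM~\cite{mdlam} extrapolate the active block, using at most two coefficients: one for the proximal center and one for the point where the gradient is evaluated.

Yan, Xu, Wang and Peng~\cite{tiam}, following~\cite{nipalm}, use a third coefficient in their Triple-Inertial Accelerated Alternating Minimization (TIAM) method. After a block is updated it is extrapolated once more, and the other blocks read the extrapolated value. Their experiments favor this design, and they name the choice of better coefficients as a problem for future work. Their analysis, however, gives the same kind of guarantee when all three coefficients are zero. Two questions therefore remain. (1) Can the third inertia achieve anything that the first two cannot? (2) Can some choice of coefficients give an inertial alternating method the $K^{-2}$ rate of Nesterov's method~\cite{nesterov,fista}?

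We answer the first question positively and the second negatively. Our contributions are as follows.
\begin{itemize}
\item \textbf{Acceleration by the Third Inertia:} If the third coefficient alternates between zero and Nesterov's weight, and the step size alternates with it, the triple-inertial iteration converges at the rate $K^{-4/3}$. This holds for any number of blocks, with a nonsmooth convex term in every block. A fourth coefficient gives $K^{-3/2}$ (Theorem~\ref{thm:upper}).
\item \textbf{Matching Lower Bounds for All Schedules:} The exponents $1$, $4/3$ and $3/2$ are optimal for two, three and four coefficients. The schedule may vary in time, depend on the horizon and contain arbitrarily long steps, and the bound applies to the best iterate (Theorem~\ref{thm:main}).
\item \textbf{A Barrier for Adaptive Rules:} For bounded step sizes, one fixed instance defeats every double-inertial schedule, and every triple-inertial schedule whose third coefficient has bounded variation. This includes the coefficient sequences used in~\cite{tiam} (Theorem~\ref{thm:adaptive}).
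\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the problem, the three families of methods and our schedules. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Two lines of research are relevant: the study of schedules for full-gradient methods, and the acceleration of block methods.

\subsection{GD Methods}
With a single block, Nesterov's extrapolation improves the rate of gradient descent (GD) from $K^{-1}$ to $K^{-2}$~\cite{nesterov,guler,fista}, and it tolerates suitably small errors~\cite{schmidt}. Our upper bounds use the potential function of these works. Long steps accelerate GD even without inertia~\cite{silver}. On the negative side, Goujaud et al.~\cite{goujaud} showed that the stationary heavy-ball method does not accelerate, by prescribing a trajectory and fitting a convex function to it. Ma and Zhang~\cite{mazhang} proved a lower bound with exponent $(1+\sqrt5)/2$ for all predetermined heavy-ball schedules, using a chain of one-sided terms that ends in a terminal penalty. We also use prescribed trajectories, one-sided terms and a terminal penalty. The obstruction in our setting is different, because with one block each of our families contains FISTA. It comes from the alternation itself.

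\subsection{Inertial AM Methods}
The theory of inertial AM mostly concerns convergence to critical points, with local rates under the Kurdyka--\L{}ojasiewicz property~\cite{xuyin,ipalm,titan}. The same is true of the variants that extrapolate after each block update~\cite{gipalm,nipalm,tiam}. For convex problems, Sun et al.~\cite{sunqiao} studied non-accelerated rates of cyclic inertial methods.

The rate $K^{-2}$ is known for block methods with additional structure or resources. Examples are random block selection~\cite{approx}, two blocks with quadratic coupling and exact minimization~\cite{chambolle}, and cyclic methods that also evaluate a full gradient at a single point in each cycle~\cite{beck,acoder}. In particular, A-CODER~\cite{acoder} attains $K^{-2}$ on composite problems by extrapolating gradients. Theorem~\ref{thm:main} shows that the standard inertial steps cannot replace such a correction.

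As for lower bounds, Sun and Ye~\cite{sunye} exhibited a large gap between cyclic and randomized coordinate descent without inertia. Kamri et al.~\cite{kamri} found numerically that the cyclic version of the scheme in~\cite{approx} appears slower than $K^{-2}$. We know of no earlier proof of non-acceleration that covers all inertial schedules of a cyclic method, and of no earlier separation between double and triple inertia.

\begin{table}[thb]\centering
\caption{Main notation.}\label{tab:notation}
\small
\begin{tabular}{cl|cl}
\toprule
Notation & Description & Notation & Description\\
\midrule
$n$ & Number of blocks & $\alpha_k,\beta_k,\gamma_k,\theta_k$ & Inertial coefficients of sweep $k$\\
$K$ & Number of sweeps & $\eta_k$ & Step size of sweep $k$\\
$L$ & Smoothness constant & $d^k$ & $x^k-x^{k-1}$\\
$R$ & Distance from $x^0$ to a minimizer & $\phi_k$ & Friction of sweep $k$, see \eqref{eq:friction}\\
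$t_+$ & $\max\{t,0\}$ & $c,C$ & Positive absolute constants\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and Algorithm}\label{sec:model}

Table~\ref{tab:notation} lists the notation. Norms are Euclidean, and $\prox_{\eta g}(y)=\arg\min_x\{\eta g(x)+\frac12\|x-y\|^2\}$.

\subsection{Problem Formulation}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x=(x_1,\dots,x_n)}F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),
\end{equation}
where each block is finite-dimensional, $f$ is convex and differentiable, and each $g_i$ is proper, closed and convex. For example, the weights, bias and output of the last layer in the training model of~\cite{tiam} form such a problem when the other variables are fixed. The full training problem is nonconvex. We study the convex case because it is the setting in which acceleration has a standard meaning.

During a sweep, block $i$ reads one version of the earlier blocks, one of itself and one of the later blocks. We therefore define the \emph{sweep gradient} $\cG$ by
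\[
\cG_i(u,v,w)=\nabla_i f(u_1,\dots,u_{i-1},v_i,w_{i+1},\dots,w_n).
\]

\subsection{Inertial Acceleration for Alternating Optimization}
A \emph{schedule} consists of coefficients $\alpha_k,\beta_k,\gamma_k,\theta_k\in[0,1]$ and step sizes $\eta_k>0$ for $0\le k<K$. Starting from $x^{-1}=x^0$, it generates
\begin{equation}\label{eq:method}
x^{k+1}=\prox_{\eta_kg}\Big(x^k+\alpha_kd^k-\eta_k\,\cG\big(x^{k+1}+\gamma_kd^{k+1},\;x^k+\beta_kd^k,\;x^k+\theta_kd^k\big)\Big).
\end{equation}
This recursion is explicit when it is evaluated block by block, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Inertial alternating optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^{-1}=x^0$ and a schedule.
\FOR{$k=0$ to $K-1$}
\STATE $\bar x=x^k+\theta_kd^k$
\FOR{$i=1$ to $n$}
\STATE $\tilde x_i=x_i^k+\alpha_kd_i^k$, \quad $\hat x_i=x_i^k+\beta_kd_i^k$
\STATE $x_i^{k+1}=\prox_{\eta_kg_i}\big(\tilde x_i-\eta_k\nabla_if(\bar x_1,\dots,\bar x_{i-1},\hat x_i,\bar x_{i+1},\dots,\bar x_n)\big)$
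\STATE $\bar x_i=x_i^{k+1}+\gamma_k(x_i^{k+1}-x_i^k)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We distinguish three nested families of schedules.
\begin{itemize}
\item A schedule is \emph{$2$-inertial} if $\gamma_k=\theta_k=0$ for all $k$. This is the iteration of iPALM.
\item A schedule is \emph{$3$-inertial} if $\theta_0=0$ and $\theta_k=\gamma_{k-1}$ for $k\ge1$. Line 3 then keeps the values from the previous sweep. This is the iteration of TIAM, whose coefficients $p_1,p_2,p_3$ are $\alpha_k,\beta_k,\gamma_k$.
\item Every schedule is \emph{$4$-inertial}. The choice $\alpha_k=\beta_k=\theta_k$, $\gamma_k=0$ extrapolates the whole vector and then performs one PALM sweep.
\end{itemize}

\begin{remark}\label{rem:scope}
All blocks share the parameters of a sweep. Fixed block-dependent factors in the step sizes correspond to a rescaling of the blocks. The implementation in~\cite{tiam} also backtracks and resets the inertia separately in each block. These blockwise decisions are not part of \eqref{eq:method}, and our results do not cover them.
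\end{remark}

\subsection{The Proposed Schedules}
For $m\in\{2,3,4\}$ and even $K$, let $\mathsf S_m$ be the $m$-inertial schedule with
\[
\alpha_k=\beta_k=\frac{(k-1)_+}{k+2},\qquad \eta=\frac1{32LK^{2/m}},
\]
and with the remaining parameters given by
\begin{center}
\begin{tabular}{clccc}
\toprule
Schedule & Sweeps & $\theta_k$ & $\gamma_k$ & $\eta_k$\\
\midrule
$\mathsf S_2$ & all & $0$ & $0$ & $\eta$\\
$\mathsf S_3$ & $k$ even & $0$ & $\alpha_{k+1}$ & $K^{-1/3}\eta$\\
 & $k$ odd & $\alpha_k$ & $0$ & $\eta$\\
$\mathsf S_4$ & all & $\alpha_k$ & $0$ & $\eta$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The first two coefficients of $\mathsf S_3$ are those of~\cite{tiam}. The alternating third coefficient ensures that, in an odd sweep, all blocks read nearly the same point, so these sweeps can take longer steps. The short even sweeps prepare this agreement and supply the dissipation that keeps the iteration stable.
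\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

We work under the following assumption.

\begin{assumption}\label{ass}
$F$ has a minimizer $x^*$, with value $F^*$ and $R=\|x^0-x^*\|$. The gradient $\nabla f$ is $L$-Lipschitz, and for all $u,v,w$,
\begin{equation}\label{eq:smooth}
\|\cG(u,v,w)-\nabla f(v)\|\le L\big(\|u-v\|+\|w-v\|\big).
\end{equation}
\end{assumption}

Condition \eqref{eq:smooth} is close to the cyclic Lipschitz condition of~\cite{acoder}, and it is mild. If $n\ge2$ and $\nabla f$ is $L_0$-Lipschitz, it holds with $L=L_0\lceil\log_2n\rceil$ (Lemma~\ref{lem:dyadic}).

\subsection{Convergence Properties}

The first lemma concerns the schedules $\mathsf S_m$. Put $\delta=K^{-1/3}$ if $m=3$ and $\delta=1$ otherwise, so that $\eta_k=\eta$ for odd $k$ and $\eta_k=\delta\eta$ for even $k$. Define
\[
F_k=F(x^k)-F^*,\qquad z^k=x^k+\tfrac{k-1}2d^k,\qquad Z=\max_{0\le k\le K}\|z^k-x^*\|,
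\]
\[
A_k=\frac{k+2}2\eta_k,\qquad B_k=\frac{k(k+2)}4\delta\eta,\qquad
D_k=\begin{cases}\dfrac{(k-1)k(k+2)}{4(2k+1)}(1-\delta)\eta,&k\text{ odd},\\[4pt]0,&k\text{ even}.\end{cases}
\]

\begin{lemma}\label{lem:energy}
(One-Sweep Inequality) Under Assumption~\ref{ass}, the schedule $\mathsf S_m$ satisfies, for $0\le k<K$,
\[
\tfrac12\|z^{k+1}-x^*\|^2-\tfrac12\|z^k-x^*\|^2+A_kF_{k+1}+B_k(F_{k+1}-F_k)+D_k(F_{k+1}-F_{k-1})\le\frac{Z^2}{4K},
\]
where terms with a zero coefficient are omitted.
\end{lemma}

The term with $D_k$ compares iterates that are two sweeps apart. It allows the long steps to determine the rate, although every other step is short.

The next three lemmas give lower bounds. In them, an \emph{instance} is a problem satisfying Assumption~\ref{ass} with $L=8$, $x^0=0$, $F^*=0$ and $R\le1$. Define the \emph{friction} of sweep $k$ by
\begin{equation}\label{eq:friction}
\phi_k=1-\alpha_k+\eta_k(1+\gamma_k-\theta_k)\ge0 .
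\end{equation}
Let $\eps\in(0,1/32]$ be a small absolute constant, which is fixed in the proof of Lemma~\ref{lem:amplify}. An interval $I$ of consecutive sweeps is \emph{free} if $\sum_{k\in I}\phi_k\le\eps^2$. The \emph{mass} of a set of sweeps is the sum of their step sizes.

\begin{lemma}\label{lem:friction}
(Friction) For $K,M\ge1$ there is an instance with $O(K^3)$ blocks, depending only on $K$ and $M$, with the following property. Let $K'\le K$. If the sweeps $0,\dots,K'-1$ of a schedule have $\eta_k\le1$ and contain no free interval of mass greater than $M$, then $F(x^k)\ge c/(KM)$ for all $k\le K'$.
\end{lemma}

In sweep $k$, the earlier blocks are read further along their path than the later blocks, by the amount $(1+\gamma_k)d^{k+1}-\theta_kd^k$. A convex coupling can turn this lead into a force that rotates the velocity, and many different rotation rates together act as friction. A fast schedule must therefore contain a free interval of large mass. The next lemma shows that too large a mass makes the iteration unstable.

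\begin{lemma}\label{lem:amplify}
(Amplification) There is an absolute constant $C_0\ge1$ with the following property. Let $m\in\{3,4\}$, $K\ge2$, $K'\le K$ and $M=C_0(K\log K)^{1-2/m}$. Suppose that the sweeps $0,\dots,K'-1$ of an $m$-inertial schedule have $\eta_k\le1$ and contain a free interval of mass greater than $M$ that ends at sweep $k_1$. Then there is an instance with $O(K^3)$ blocks on which $F(x^k)\ge1/4$ for all $k_1<k\le K'$.
\end{lemma}

On a free interval, the lead is essentially the acceleration of the iterate. The instance is a convex billiard whose walls use the resulting force to return more speed than they receive. In a $3$-inertial schedule, two consecutive sweeps cannot both cancel the lead. Most of the mass then lies on sweeps that follow a much shorter step, and the walls can be made nearly elastic. This lowers the critical mass from about $K^{1/2}$ to about $K^{1/3}$.

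\begin{lemma}\label{lem:long}
(Long Steps) If a schedule has $\eta_j>1$ for some $j<K$, there is an instance on which $F(x^k)\ge1$ for all $j<k\le K$.
\end{lemma}

A long step is amplified from block to block within one sweep. Long steps therefore cannot help here as they do for GD.

\subsection{Optimal Convergence Rates}

The first theorem follows from Lemma~\ref{lem:energy}.

\begin{theorem}\label{thm:upper}
(Acceleration) Under Assumption~\ref{ass}, for $m\in\{2,3,4\}$ and even $K\ge2$, the schedule $\mathsf S_m$ satisfies
\[
F(x^K)-F^*\le\frac{256\,LR^2}{K^{2-2/m}} .
\]
\end{theorem}

Suppose in addition that $F-F^*\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min F)^2$ with $0<\mu\le L$. Then one run of $\mathsf S_3$ with $O((L/\mu)^{3/4})$ sweeps halves the error. Such runs can be concatenated into a single $3$-inertial schedule, because $\gamma_{K-1}=0$ and $\alpha_0=\beta_0=\theta_0=0$.

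To state the main result, define
\[
\mathcal E_m(K)=\inf_{m\text{-inertial schedules}}\ \sup_{F,\,x^0}\ \min_{1\le k\le K}\frac{F(x^k)-F^*}{LR^2}.
\]
The schedule may depend on $K$ and $L$. The supremum is over all problems, with any number of blocks, that satisfy Assumption~\ref{ass} with this $L$ and with $R>0$.

\begin{theorem}\label{thm:main}
(Sharp Exponents) For $m\in\{2,3,4\}$ and $K\ge2$,
\[
\frac{c}{K^{2-2/m}(\log K)^{1-2/m}}\ \le\ \mathcal E_m(K)\ \le\ \frac{C}{K^{2-2/m}} .
\]
For schedules with all $\eta_k\le8/L$, the lower bound needs only $O(K^3)$ blocks, a quadratic $f$ and piecewise linear $g_i$.
\end{theorem}

This theorem shows that each of the third and fourth coefficients strictly improves the exponent, and that neither suffices for Nesterov's rate. The instance in Lemma~\ref{lem:friction} does not depend on the schedule, which gives a stronger conclusion for the schedules in common use.

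\begin{theorem}\label{thm:adaptive}
(Adaptive Schedules) For $K\ge1$, $L>0$ and $V\ge0$ there is one problem with $O(K^3)$ blocks, satisfying Assumption~\ref{ass} with $R>0$, on which
\[
\min_{k\le K}F(x^k)-F^*\ge\frac{c\,LR^2}{(1+V)K}
\]
for every schedule with $\eta_k\le8/L$ and $\sum_k(\theta_k-\gamma_k)_+\le V$.
\end{theorem}

Here the parameters of each sweep may be chosen by any rule, even one with full knowledge of $F$. Double inertia has $V=0$, whatever restarts it uses. A monotone third coefficient has $V\le1$, and the choice $p_3=0.55(1-k/K)^{1.25}$ of~\cite{tiam} has $V\le0.55$.

\section{Conclusion}\label{sec:conclusion}

We determined the optimal exponents of inertial alternating optimization on convex composite problems. They are $1$, $4/3$ and $3/2$ for two, three and four coefficients. The third inertia of TIAM thus gives a provable acceleration that double inertia cannot give, provided that its coefficient oscillates. A factor $(\log K)^{1/3}$ for $m=3$ and $(\log K)^{1/2}$ for $m=4$ remains between our bounds. Our hard instances use nonsmooth terms and a number of blocks that grows with $K$. The exponents for smooth problems, for a fixed number of blocks, and for adaptive rules with an oscillating third coefficient are not settled here.

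\section*{Appendix}

\subsection*{A. Preliminary Results}

The first result is the dyadic argument of Rademacher and Menshov. For quadratics it is the triangular truncation bound used in~\cite{sunhong}.

\begin{lemma}\label{lem:dyadic}
If $n\ge2$ and $\nabla f$ is $L_0$-Lipschitz, then \eqref{eq:smooth} holds with $L=L_0\lceil\log_2n\rceil$.
\end{lemma}

\noindent\textbf{Proof.}
Halve $\{1,\dots,n\}$ repeatedly. After $\lceil\log_2n\rceil$ levels only singletons remain. For an interval $J$, let $p_J$ agree with $u$ before $J$, with $v$ on $J$ and with $w$ after $J$. At each level form the vector $(\nabla_Jf(p_J))_J$. It equals $\nabla f(v)$ at the top and $\cG(u,v,w)$ at the bottom. If $J'$ is a half of $J$, then $p_{J'}-p_J$ is supported on the other half, where it equals $u-v$ or $w-v$. Hence each level changes the vector by at most $L_0(\|u-v\|^2+\|w-v\|^2)^{1/2}$. \qed

\medskip
The second result shows that a long chain of blocks simulates one block subject to a rotating force. Let $\mathcal H$ be a finite product of copies of $\mathbb R$ and $\mathbb C$. Write $(a,b)=\sum_ja_j\bar b_j$, and regard $\mathcal H$ as a real Euclidean space with $\ip ab=\re(a,b)$. Give each complex coordinate a \emph{charge} $\sigma\in[-\frac1{32},\frac1{32}]$, and each real coordinate the charge $0$. Put $N=4K^2$ and $\tau=\tan(\pi/N)$, so that $N\tau\le4$ and $\tau\le K^{-2}$. For $\eta_k\le1$, define
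\begin{equation}\label{eq:rnu}
\ell=\ii\sigma-\tau|\sigma|,\qquad
r_k=\frac{\alpha_k-\eta_k(\theta_k\bar\ell+2\tau|\sigma|\beta_k)}{1+\eta_k(1+\gamma_k)\ell},\qquad
\nu_k=\frac{\eta_k}{1+\eta_k(1+\gamma_k)\ell}.
\end{equation}
These numbers act coordinatewise. For charge $0$ they are $r_k=\alpha_k$ and $\nu_k=\eta_k$.

\begin{lemma}\label{lem:chain}
Let $K'\le K$ and $\eta_k\le1$ for $k<K'$. Let $h:\mathcal H\to[0,\infty)$ be convex, with $h(\xi^*)=0$ for some $\xi^*\ne0$. Suppose that $\xi^0=v^0=0$ and, for $k<K'$,
\begin{equation}\label{eq:reduced}
\xi^{k+1}=\xi^k+v^{k+1},\qquad v^{k+1}=r_kv^k-\nu_kG^k,\qquad G^k\in\partial h(\xi^{k+1}),
\end{equation}
with all $\|\xi^k\|\le X$. Let $h_0\le h$ be $\Gamma$-Lipschitz and let $\Delta>0$. Then there is an instance on which $F(x^k)\ge\Delta/4$ for every $k\le K'$ with $h_0(\xi^k)\ge\Delta\|\xi^*\|^2$. It has
\[
n=O\Big(K^2\Big(K+\log\Big(2+\frac{\Gamma X}{\Delta\|\xi^*\|^2}\Big)\Big)\Big)
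\]
blocks, and it depends only on the charges and on $h,\xi^*,K,X,\Gamma,\Delta$.
\end{lemma}

\noindent\textbf{Proof.}
Take $n$ blocks in $\mathcal H$ and $g_i=h$. A coordinate of charge $\sigma\ne0$, with values $y_1,\dots,y_n$ in the blocks, contributes to $f$ the term
\[
N\tau|\sigma|\sum_{j=1}^{n-N+1}\Big|\frac1N\sum_{l=0}^{N-1}\zeta^ly_{j+l}\Big|^2,\qquad \zeta=e^{-2\pi\ii\sign(\sigma)/N}.
\]
Thus $f$ is a convex quadratic that vanishes when all blocks are equal, and $(\xi^*,\dots,\xi^*)$ is a minimizer of value $0$.

Call block $i$ \emph{interior} if $N\le i\le n-N+1$. For an interior block, the coefficient of $y_{i+l}$ in the gradient with respect to $y_i$ is $2N\tau|\sigma|\zeta^l(N-|l|)_+/N^2$. For the other blocks it is no larger in modulus. Since $2N\tau|\sigma|\le1/4$, the norms of the Hessian blocks in a row or column sum to at most $1/4$, and those on one side of the diagonal sum to at most $1/8$. Assumption~\ref{ass} follows. The identity
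\[
\sum_{l=1}^{N-1}(N-l)e^{2\pi\ii l/N}=\frac N2\Big(-1+\frac{\ii}{\tau}\Big)
\]
shows that, in an interior row, the coefficients before, on and after the diagonal sum to $\ell$, $2\tau|\sigma|$ and $\bar\ell$. These add up to zero. So if every block followed $\xi^k$, an interior block would see the sweep gradient
\[
\ell(1+\gamma_k)v^{k+1}+(2\tau|\sigma|\beta_k+\bar\ell\theta_k)v^k,
\]
and its equation in \eqref{eq:method} would be exactly \eqref{eq:reduced}. For a block that is not interior, the sweep gradient differs from this expression by at most $2\cdot\frac14\cdot3X$.

Let $\varrho_i=2^{\min\{i,n+1-i\}/N}$ and $E_k=\max_{j\le k}\max_i\varrho_i\|x_i^j-\xi^j\|$. The weights of coupled blocks differ by a factor of at most $2$, and $\varrho_i\le2$ for blocks that are not interior. Proximal maps are nonexpansive, so
\[
E_{k+1}\le3E_k+2\cdot\tfrac18(2E_{k+1}+E_k)+2\cdot\tfrac14\cdot3E_k+3X .
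\]
Hence $E_{k+1}\le10E_k+6X$ and $E_k\le10^KX$. At least half of the blocks have $\varrho_i\ge2^{n/(4N)}$. For $n$ of the stated size, these blocks satisfy $h(x_i^k)\ge h_0(\xi^k)-\Delta\|\xi^*\|^2/2$. With $R^2=n\|\xi^*\|^2$, we obtain $F(x^k)\ge\Delta R^2/4$ for the stated $k$. Finally, replace $F$ by $F(R\,\cdot)/R^2$. This preserves $L$ and divides the iterates by $R$. \qed

\subsection*{B. Proofs of the Lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:energy}.}
Let $y^k=x^k+\alpha_kd^k$, and let $e^k$ be the sweep gradient in \eqref{eq:method} minus $\nabla f(x^{k+1})$. The optimality condition of the proximal step gives $G^k\in\partial F(x^{k+1})$ with
\[
z^{k+1}-z^k=\tfrac{k+2}2(x^{k+1}-y^k)=-A_k(G^k+e^k).
\]
By Assumption~\ref{ass},
\[
\|e^k\|\le L\big(2\|x^{k+1}-y^k\|+\gamma_k\|d^{k+1}\|+|\theta_k-\alpha_k|\,\|d^k\|\big).
\]
Since $x^0=z^0$ and $x^{k+1}=x^k+\frac2{k+2}(z^{k+1}-x^k)$, every $x^k$ is within distance $Z$ of $x^*$. Thus $\frac{k+2}2\|d^{k+1}\|\le2Z$ and $\frac{k+2}2\alpha_k\|d^k\|=\|z^k-x^k\|\le2Z$. As $\theta_k\in\{0,\alpha_k\}$, we get
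\begin{equation}\label{eq:errors}
A_k\|e^k\|\le8\eta_kLZ\ \text{ always},\qquad
A_k\|e^k\|\le2\eta_kL\|z^{k+1}-z^k\|\ \text{ if }\gamma_k=0,\ \theta_k=\alpha_k .
\end{equation}

Put $\lambda_k=0$ for even $k$ and $\lambda_k=(1-\delta)k/(2k+1)$ for odd $k$, so that $\frac12-\lambda_k\ge\delta/2$. For $\zeta^k=(1-\lambda_k)z^{k+1}+\lambda_kz^k$ we have the identity
\[
\tfrac12\|z^{k+1}-x^*\|^2-\tfrac12\|z^k-x^*\|^2+A_k\ip{G^k}{\zeta^k-x^*}
=-A_k\ip{e^k}{\zeta^k-x^*}-(\tfrac12-\lambda_k)\|z^{k+1}-z^k\|^2 .
\]
In $\mathsf S_2$ and in the even sweeps of $\mathsf S_3$, $\eta_kL=1/(32K)$. The first bound in \eqref{eq:errors} then shows that the right side is at most $Z^2/(4K)$. In all other sweeps the second bound applies. Maximizing over $\|z^{k+1}-z^k\|$ bounds the right side by $2(\eta L)^2Z^2/\delta=Z^2/(512K)$.

Finally, expanding $\zeta^k$ gives
\[
A_k(\zeta^k-x^*)=A_k(x^{k+1}-x^*)+B_k(x^{k+1}-x^k)+D_k(x^{k+1}-x^{k-1}),
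\]
because $A_k\big(\frac k2-\lambda_k\frac{2k+1}2\big)=B_k$ and $A_k\lambda_k\frac{k-1}2=D_k$. Applying the subgradient inequality to each of the three terms proves the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:friction}.}
The idea of producing friction from many conservative modes comes from heat-bath models in statistical physics~\cite{zwanzig}.

Let $w(\sigma)=24(1-(32\sigma)^2)$, a probability density on $[-\frac1{32},\frac1{32}]$. Divide this range into $K^2$ equal intervals $J_j$, with midpoints $\sigma_j$ and weights $w_j=\int_{J_j}w$. Take one complex coordinate of each charge $\sigma_j$. Define $P_{0,j}=0$ and $P_{k+1,j}=r_kP_{k,j}+\nu_k$, using the charge $\sigma_j$ in \eqref{eq:rnu}. We claim that
\begin{equation}\label{eq:speed}
\Big|\sum_jw_jP_{k,j}\Big|\le C_1M\qquad(k\le K')
\end{equation}
for a constant $C_1\ge1$ that depends only on $\eps$.

On the half-disc $\{|z|\le\frac1{32},\ \re z\ge0\}$ consider the holomorphic functions
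\[
\tilde r_k(z)=\frac{\alpha_k+\eta_k\theta_kz}{1+\eta_k(1+\gamma_k)z},\qquad
\tilde\nu_k(z)=\frac{\eta_k}{1+\eta_k(1+\gamma_k)z},\qquad
\tilde P_k=\sum_{s<k}\tilde\nu_s\prod_{s<l<k}\tilde r_l .
\]
Their common denominator has squared modulus in $[1,2]$. Moreover,
\[
|1+\eta_k(1+\gamma_k)z|^2-|\alpha_k+\eta_k\theta_kz|^2\ge1-\alpha_k^2+2\eta_k(1+\gamma_k-\alpha_k\theta_k)\re z\ge2\phi_k\re z .
\]
Hence $|\tilde\nu_k|\le\eta_k$ and $|\tilde r_k|\le\exp(-\phi_k\re z/2)$. In particular $|\tilde P_k|\le K$.

For an integer $a\ge0$, the indices $s<k$ with $a\eps^2\le\sum_{s<l<k}\phi_l<(a+1)\eps^2$ form an interval. It is free once its first element is removed, so its mass is at most $M+1$. Therefore, for $\re z>0$,
\[
|\tilde P_k(z)|\le(M+1)\sum_{a\ge0}e^{-a\eps^2\re z/2}\le\frac{CM}{\eps^2\re z}.
\]
At $z=\ii\sigma$ we have $w(\sigma)=24(1+(32z)^2)$. On the semicircle $|z|=\frac1{32}$ we have $|1+(32z)^2|=64\re z$. By Cauchy's theorem we may move the integral from the diameter to the semicircle, which gives
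\[
\Big|\int w(\sigma)\tilde P_k(\ii\sigma)\,d\sigma\Big|\le CM/\eps^2 .
\]
For $\sigma\in J_j$, the values of $r_k,\nu_k$ at the charge $\sigma_j$ differ from $\tilde r_k(\ii\sigma),\tilde\nu_k(\ii\sigma)$ by $O(K^{-2})$. The difference $E_k=|P_{k,j}-\tilde P_k(\ii\sigma)|$ thus satisfies $E_{k+1}\le(1+CK^{-2})E_k+C/K$. It is therefore $O(1)$, and \eqref{eq:speed} follows.

Let $e=(\sqrt{w_j})_j$, a unit vector, and put
\[
\mu=\frac1{2C_1KM},\qquad h(\xi)=\mu\big(1-\ip e\xi\big)_+,\qquad \xi^*=e .
\]
The velocities $v^k=\mu(\sqrt{w_j}P_{k,j})_j$ give $\ip e{\xi^k}\le1/2$, by \eqref{eq:speed}. They therefore solve \eqref{eq:reduced} with $G^k=-\mu e$, and $h(\xi^k)\ge\mu/2$. Apply Lemma~\ref{lem:chain} with $h_0=h$, $\Gamma=\mu$, $\Delta=\mu/2$ and $X=CK^2$. None of these data depends on the schedule. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:amplify}.}
In this proof, implied constants do not depend on $\eps$. We first choose $\eps$ small and then choose $C_0\ge\eps^{-3}$ large. Let $I$ be the given interval. Its mass is at most $K$, so $K>M\ge\eps^{-3}$.

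We use $\mathcal H=\mathbb R\times\mathcal U\times\mathbb R$, with points $\xi=(p,z,y)$ and velocities $v=(v_p,v_z,v_y)$. Here $\mathcal U$ is a complex space in which every coordinate has charge $\eps$, and $r_k,\nu_k$ refer to this charge. The coordinate $p$ starts the motion, $z$ amplifies it, and $y$ turns it into objective error. We prescribe the vectors $G^k$ and build $h$ as a sum of hinge functions for which \eqref{eq:reduced} holds.

Put $\hat\phi_k=\phi_k+\tau\eta_k$. From \eqref{eq:rnu},
\begin{equation}\label{eq:basic}
|r_k-1|\le2\hat\phi_k,\qquad \sum_{k\in I}\hat\phi_k\le2\eps^2,\qquad |\nu_k|=(1+O(\eps))\eta_k,\qquad 0.9\,\eps\eta_k\le-\arg\nu_k\le2.1\,\eps\eta_k .
\end{equation}

\smallskip\noindent\emph{Step 1: the bounce times.}
Let $k_0$ be the first sweep of $I$ with $\eta_{k_0}\ge1/K$. The sweeps $s\in[k_0+4,k_1-2]$ have mass $M'\ge M-7$. Those with $\eta_s<\eta_{s-1}/2$ have mass at most $(M'+1)/2$. Those with $\hat\phi_{s-1}+\hat\phi_s>\eta_s/M$ have mass at most $4\eps^2M$. Discard both kinds, and let $S$ be the heavier parity class of the rest. Then $S$ contains no two consecutive sweeps, and
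\begin{equation}\label{eq:good}
\sum_{s\in S}\eta_s\ge M/5,\qquad \eta_{s-1}\le2\eta_s,\qquad \hat\phi_{s-1}+\hat\phi_s\le\eta_s/M\quad(s\in S).
\end{equation}
If $m=3$, then $\theta_s=\gamma_{s-1}$, and so
\[
(1+\gamma_{s-1}-\theta_{s-1})+(1+\gamma_s-\theta_s)=2+\gamma_s-\theta_{s-1}\ge1 .
\]
For $s\in S$ the second bracket is at most $1/M$, so the first is at least $1/2$. Hence $\eta_{s-1}\le2\phi_{s-1}\le2\eta_s/M$. This is the only place where the relation $\theta_s=\gamma_{s-1}$ is used.

For $s\in S$ define $\hat\nu_s=\nu_{s-1}+\nu_s/r_s$, $\chi_s=-\arg\hat\nu_s$ and $q_s=\nu_{s-1}/\hat\nu_s$. By \eqref{eq:basic} and \eqref{eq:good}, both summands of $\hat\nu_s$ have argument in $[-5\eps\eta_s,0]$. The second has argument at most $-0.8\eps\eta_s$ and modulus at least $(\frac13-O(\eps))|\hat\nu_s|$. It follows that
\begin{equation}\label{eq:chi}
\tfrac14\eps\eta_s\le\chi_s\le5\eps\eta_s,\qquad |r_s-1|\le8\eps^2\chi_s,\qquad \arg q_s,\ \arg(1-q_s)=O(\eps),\qquad |q_s|\le Q,
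\end{equation}
where $Q=3/M$ if $m=3$ and $Q=0.7$ if $m=4$.

\smallskip\noindent\emph{Step 2: the turning angles and gains.}
Let $\Phi_s$ be the sum of $\hat\phi_k$ from the element of $S$ before $s$ to the element after $s$, inclusive. If there is no such element, use the corresponding end of $I$. Then $\sum_{s\in S}\Phi_s\le6\eps^2$. Define
\[
\omega_s^\circ=\min\Big\{\frac{\chi_s}{10Q},\eps\Big\},\qquad
\omega_s=\omega_s^\circ+\frac{\Phi_s}\eps,\qquad
\kappa_s=0.99\chi_s-1.6Q\omega_s,\qquad a_s=\kappa_s\omega_s .
\]
These numbers satisfy
\begin{equation}\label{eq:omega}
\chi_s/7\le\omega_s\le7\eps,\qquad|\kappa_s|\le7\omega_s,\qquad0\le\chi_s-\kappa_s\le1.2\,\omega_s .
\end{equation}
Bounce $s$ will multiply the speed by $e^{a_s}$, apart from the factors $r_k$. We have
\[
a_s\ge0.99\chi_s\omega_s^\circ-3.2Q(\omega_s^\circ)^2-3.2\Phi_s^2/\eps^2\ge c\eps^2\min\{\eta_s^2/Q,\eta_s\}-4\Phi_s^2/\eps^2 .
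\]
One of the sets $\{s\in S:\eta_s\le Q\}$ and $\{s\in S:\eta_s>Q\}$ has mass at least $M/10$. Using the Cauchy--Schwarz inequality in the first case, we obtain
\begin{equation}\label{eq:gain}
\sum_{s\in S}a_s\ge c\eps^2\min\Big\{\frac{M^2}{KQ},M\Big\}-1\ge6\log K
\end{equation}
for large $C_0$. Indeed, for both values of $m$, both terms in the minimum are at least $C_0\log K$.

\smallskip\noindent\emph{Step 3: a curve of directions.}
The Fourier transform of the hyperbolic secant, evaluated at $t-\ii\pi/4$, gives
\[
\cK(t):=\frac1{\cosh t-\ii\sinh t}=\int_{\mathbb R}e^{\ii t\rho}\,\frac{e^{\pi\rho/4}}{2\sqrt2\cosh(\pi\rho/2)}\,d\rho .
\]
So the functions $u(t):\rho\mapsto e^{\ii t\rho}$ are unit vectors in a weighted $L^2$ space, with $(u(t),u(t'))=\cK(t-t')$. Only finitely many of them are used, and $\mathcal U$ is their complex span. Direct calculation gives
\begin{gather*}
|\arg\cK(t)|<\pi/4,\qquad \cK(t)=1+\ii t-\tfrac32t^2+O(|t|^3),\qquad \cK^{(j)}(t)=O(e^{-|t|})\quad(0\le j\le3),\\
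\re\cK'(t)=-\sign(t)\Theta(t),\qquad\text{where}\quad \Theta(t)=\frac{|\sinh t|(\cosh2t+2)}{\cosh^22t}.
\end{gather*}
The function $e^{|t|}\Theta(t)$ lies between two positive multiples of $\min\{|t|,1\}$, and it equals $3|t|+O(t^2)$ near $0$.

\smallskip\noindent\emph{Step 4: the trajectory.}
Take $G^k=(-1,0,0)$ for $k\le k_0$. Then $p^*:=p^{k_0+1}\in[1/K,K^2]$ and $v_p^{k_0+1}\ge1/K$. For $k>k_0$, set $G^k=0$ except as follows. Each vector $W$ below is the normal of a wall.

(i) At $k=k_0+1$, let $G^k=W_k=\lambda(1,-u(0),0)$ with $\lambda=\alpha_kv_p^k/(\eta_k+\re\nu_k)$. Then $v^{k+1}=\lambda(\re\nu_k,\nu_ku(0),0)$. This vector is orthogonal to $W_k$, and $\|v_z^{k+1}\|\ge1/(4K)$.

(ii) At $k=k_0+2$, let $G^k=W_k=(\alpha_kv_p^k/\eta_k,0,0)$. After this sweep $v_p=0$.

(iii) Before each bounce, $v_z$ is a multiple of some $u(t)$. For $s\in S$, define $b_s\in\mathbb C$ and $t_s\in\mathbb R$ by
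\[
r_{s-1}v_z^{s-1}=b_su_s^-,\qquad u_s^\pm=e^{\pm a_s/2}\,u(t_s\pm\omega_s/2).
\]
Let $G^{s-1}=G^s=W_s=\big(0,\,b_s(u_s^--u_s^+)/\hat\nu_s,\,0\big)$. Then
\begin{equation}\label{eq:bounce}
v_z^s=b_s\big((1-q_s)u_s^-+q_su_s^+\big),\qquad v_z^{s+1}=r_sb_su_s^+ .
\end{equation}

(iv) At $k=k_1-1$, put $w=\frac12r_kv_z^k$ and $Y=\|w\|\sqrt{\eta_k\re(1/\nu_k)}$, and let $G^k=W_k=(0,w/\nu_k,-Y/\eta_k)$. Then $v^{k_1}=(0,w,Y)$, which is orthogonal to $W_k$. By \eqref{eq:basic} and \eqref{eq:gain}, $Y\ge K^5/32\ge3K^3$.

(v) Put $\mu=Y/(4K^2)$. At $k=k_1$, let $W_k=(0,r_kw/\nu_k,0)$ and $G^k=W_k+(0,0,\mu)$. After this sweep $v_z=0$. For $k>k_1$ let $G^k=(0,0,\mu)$.

We have $y^k=0$ for $k<k_1$ and $y^{k_1}=Y$. Since $\alpha_{k_1}\ge1-\eps^2$,
\begin{equation}\label{eq:y}
y^k\ge Y+\alpha_{k_1}Y-\mu K^2\ge\tfrac32Y\qquad(k_1<k\le K').
\end{equation}
With $S'=\{k_0+1,k_0+2,k_1-1,k_1\}$, define
\[
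h(\xi)=(p^*-p)_++\mu(y-Y)_++\sum_{s\in S\cup S'}\ip{W_s}{\xi-\xi^{s+1}}_+ .
\]
The first two terms have the prescribed subgradients, by the monotonicity of $p^k$ and by \eqref{eq:y}. To establish \eqref{eq:reduced}, it remains to show that
\begin{equation}\label{eq:walls}
\ip{W_s}{\xi^j-\xi^{s+1}}\ \begin{cases}\ge0,&\text{if }j=s\in S,\\ \le0,&\text{for all other }s\in S\cup S'\text{ and }j\le K'.\end{cases}
\end{equation}

Consider first $s\in S'$. All velocities $v_z^j$ are sums of vectors $bu(t)$ with $\arg b=O(\eps)$. So are the $z$-parts of $-W_{k_0+1}$, $W_{k_1-1}$ and $W_{k_1}$. Since $|\arg\cK|<\pi/4$, any two such sums have a nonnegative inner product. Together with the orthogonality in (i) and (iv), this gives $\ip{W_s}{v^j}\ge0$ for $j\le s+1$. For $s\ne k_1-1$ it also gives $\ip{W_s}{v^j}\le0$ for $j>s+1$. For $s=k_1-1$, the later iterates satisfy \eqref{eq:walls} by \eqref{eq:y}. This proves \eqref{eq:walls} on $S'$.

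For $s\in S$, \eqref{eq:walls} follows from the inequalities
\begin{gather}
\ip{W_s}{v^s+v^{s+1}}\ge0,\label{eq:tangent}\\
\ip{W_s}{v^j}\ge0\quad(j<s),\qquad\ip{W_s}{v^j}\le0\quad(j>s).\label{eq:signs}
\end{gather}
We prove them in the next two steps. Fix $s\in S$, and drop the index $s$ from $a,\kappa,\chi,\omega,q$ and $u^\pm$.

\smallskip\noindent\emph{Step 5: proof of \eqref{eq:tangent}.}
By \eqref{eq:bounce},
\[
v_z^s+v_z^{s+1}=b_s\big[(u^-+u^+)-q(u^--u^+)+(r_s-1)u^+\big].
\]
Also,
\[
(u^-+u^+,u^--u^+)=-2\sinh a+2\ii\im\cK(\omega),\qquad
\|u^--u^+\|^2=2\cosh a-2\re\cK(\omega)=(3+O(\eps))\omega^2 .
\]
Using \eqref{eq:chi} and \eqref{eq:omega}, we obtain
\begin{align*}
\frac{|\hat\nu_s|}{2\omega|b_s|^2}\ip{W_s}{v^s+v^{s+1}}
&\ge\frac{\im\cK(\omega)\sin\chi-\sinh a\cos\chi}\omega-\big(\tfrac32+O(\eps)\big)Q\omega-O(|r_s-1|)\\
&\ge\chi-\kappa-\tfrac32Q\omega-O(\eps)(\chi+Q\omega)\\
&=0.01\chi+0.1Q\omega-O(\eps)(\chi+Q\omega).
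\end{align*}
This is nonnegative for small $\eps$.

\smallskip\noindent\emph{Step 6: proof of \eqref{eq:signs}.}
If $v_z=b\,u(t_s+t)$, then $\ip{W_s}v$ is a positive multiple of $\re(e^{\ii\psi}H(t))$, where $\psi=\arg(b/b_s)$ and
\[
H(t)=e^{-\ii\chi}\,\frac{e^{-a/2}\cK(t+\omega/2)-e^{a/2}\cK(t-\omega/2)}\omega
=e^{-\ii\chi}\big(\cK'(t)-\kappa\cK(t)\big)+O(\omega^2e^{-|t|}).
\]
The expansion holds because the quotient is a central difference of $x\mapsto e^{-\kappa x}\cK(t+x)$ at $0$. For the same reason, $H$ and $H'$ are $O(e^{-|t|})$.

Suppose that
\begin{equation}\label{eq:range}
|t|\ge\omega/2,\qquad \psi=O(\eps)\min\{|t|,1\}.
\end{equation}
Both $\im\cK'(t)$ and $\re\cK(t)$ equal $e^{-|t|}+O(\Theta(t))$. Hence
\begin{align*}
\re(e^{\ii\psi}H(t))&=\re\cK'(t)+\chi\im\cK'(t)-\kappa\re\cK(t)+O\big((|\psi|+\omega^2)e^{-|t|}\big)\\
&=-\sign(t)\Theta(t)+(\chi-\kappa)e^{-|t|}+O(\eps)\Theta(t).
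\end{align*}
For small $\eps$ and $|t|\ge\omega/2$, we have $e^{|t|}\Theta(t)\ge1.4\,\omega$. With \eqref{eq:omega}, this gives
\begin{equation}\label{eq:margin}
\sign(t)\re(e^{\ii\psi}H(t))\le-\Theta(t)/10 .
\end{equation}

Let $j\notin S$ with $v_z^j\ne0$. Then $v_z^j=b\,u(t_s+t)$, where $t$ has the sign of $j-s$. Let $T$ consist of $s$ and the elements of $S$ strictly between $s$ and $j$. Then $|t|\ge\frac12\sum_{s'\in T}\omega_{s'}$. The ratio $b/b_s$ is a positive multiple of $\prod_{s\le k<j}r_k$ if $j>s$, and of $\prod_{j\le k<s}r_k^{-1}$ if $j<s$. By \eqref{eq:basic}, $|\psi|\le C\sum_{s'\in T}\Phi_{s'}$. This is $O(\eps|t|)$ because $\Phi_{s'}\le\eps\omega_{s'}$, and it is also $O(\eps^2)$. So \eqref{eq:range} holds, and \eqref{eq:margin} gives \eqref{eq:signs}.

Now let $j\in S\setminus\{s\}$. The same reasoning shows that \eqref{eq:range} holds for $\psi=\arg(b_j/b_s)$ and both values $t^\pm=t_j\pm\omega_j/2-t_s$, which have the sign of $j-s$. Put $H^\pm=e^{\ii\psi}e^{\pm a_j/2}H(t^\pm)$. By \eqref{eq:bounce}, $\ip{W_s}{v^j}$ is a positive multiple of
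\[
(1-\re q_j)\re H^-+\re q_j\,\re H^+-\im q_j\,\im(H^+-H^-).
\]
Since $\max|t^\pm|\ge\omega_j$, we have $|H^+-H^-|=O(\omega_je^{-|t^+|})=O(\max\Theta(t^\pm))$. By \eqref{eq:chi}, $|\im q_j|=O(\eps)\min\{\re q_j,1-\re q_j\}$. By \eqref{eq:margin}, the first two terms have the required sign and dominate the third. This proves \eqref{eq:signs}.

\smallskip\noindent\emph{Step 7: the objective error.}
The trajectory solves \eqref{eq:reduced}. By \eqref{eq:walls}, $h$ vanishes at $\xi^*=\xi^{k_0+1}=(p^*,0,0)$. Let $h_0(\xi)=\mu(y-Y)_+$. By \eqref{eq:y}, for $k_1<k\le K'$,
\[
h_0(\xi^k)\ge\frac{Y^2}{8K^2}\ge K^4\ge\|\xi^*\|^2 .
\]
Since $|a_s|\le1$, the numbers $\mu$, $\max_k\|\xi^k\|$ and $1/\|\xi^*\|$ are at most $e^{CK}$. Lemma~\ref{lem:chain} with $\Delta=1$ now gives the required instance. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:long}.}
Define $P^{-1}=P^0=0$ and $P^{k+1}=P^k+\alpha_k(P^k-P^{k-1})+\eta_k$. This is the response to a unit force, and it is strictly increasing. Put $b=(P^{j+1}-P^j)/2$. The first block is $(p,z_1)\in\mathbb R^2$, and the other blocks are scalars $z_2,\dots,z_n$. Let
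\[
f=\sum_{i<n}(z_i-z_{i+1})_+^2,\qquad
g_1=(P^j+b-p)_++\frac b{\eta_j}(p-z_1-P^j)_+,\qquad g_n=(z_n-b)_+,
\]
and let the other $g_i$ be zero. The gradient of $f$ is $8$-Lipschitz, and \eqref{eq:smooth} holds with constant $2$. The minimum $0$ is attained at $p=P^j+b$, $z_1=\dots=z_n=b$, so $R^2\le(P^K)^2+nb^2$.

For $k\le j$ the iterates are $p^k=P^k$ and $z^k=0$. Sweep $j$ moves the first block to $(P^j+b,b)$. It then gives $z_{i}^{j+1}=2\eta_j(1+\gamma_j)z_{i-1}^{j+1}\ge2z_{i-1}^{j+1}$ for $1<i<n$. In this sweep $f$ pushes the last block forward by at least $2^{n-1}b$, and $f$ never pushes that block backward. The subgradients of $g_n$ are at most $1$. Since all $\alpha_k\ge0$, it follows that $z_n^k\ge2^{n-1}b-P^K$ for $j<k\le K$. Thus $F(x^k)\ge2^{n-1}b-P^K-b\ge R^2$ for large $n$. Rescale as in Lemma~\ref{lem:chain}. \qed

\subsection*{C. Proofs of the Theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
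We have $B_{k+1}-B_k=\frac{2k+3}4\delta\eta\le\frac{k+2}2\delta\eta$. The identity
\[
\frac{(k-1)k(k+2)}{2k+1}=\frac{k^2}2+\frac k4-\frac98+\frac9{8(2k+1)}
\]
gives $D_{k+2}-D_k\le\frac{k+2}2(1-\delta)\eta$ for odd $k$. Hence, for every $k\ge0$,
\begin{equation}\label{eq:weights}
A_k+B_k+D_k\ge B_{k+1}+D_{k+2}.
\end{equation}
Sum Lemma~\ref{lem:energy} over $k<j$, where $1\le j\le K$. Since $B_0=D_0=D_1=0$, the initial objective value does not appear. By \eqref{eq:weights}, every $F_{k+1}$ has a nonnegative coefficient. Therefore
\[
\tfrac12\|z^j-x^*\|^2+(A_{j-1}+B_{j-1}+D_{j-1})F_j\le\tfrac12R^2+\tfrac14Z^2 .
\]
Maximizing over $j$ gives $Z^2\le2R^2$, so the right side is at most $R^2$. For $j=K$, which is even, \eqref{eq:weights} shows that the coefficient of $F_K$ is at least $B_K+D_{K+1}\ge\eta K^2/8$. Thus $F_K\le8R^2/(\eta K^2)$, as claimed. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
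The upper bound is Theorem~\ref{thm:upper}, applied with $K$ or $K-1$ sweeps. For the lower bound, multiplying $F$ by a constant and dividing the step sizes by it leaves the iterates unchanged. We may therefore take $L=8$.

Fix an $m$-inertial schedule and put $M=C_0(K\log K)^{1-2/m}$. Let $K'$ be the first sweep with step size greater than $1$, or $K'=K$ if there is none. Among the free intervals in $\{0,\dots,K'-1\}$ of mass greater than $M$, let $k_1$ be the smallest last element. Put $k_1=K'$ if there is no such interval. This is always the case for $m=2$, because then $\phi_k\ge\eta_k$.

Lemma~\ref{lem:friction}, applied to the sweeps before $k_1$, gives an instance with $F(x^k)\ge c/(KM)$ for $k\le k_1$. If $k_1<K'$, Lemma~\ref{lem:amplify} gives one with $F(x^k)\ge1/4$ for $k_1<k\le K'$. If $K'<K$, Lemma~\ref{lem:long} gives one with $F(x^k)\ge1$ for $K'<k\le K$.

Form the direct sum of these instances, in which block $i$ collects the $i$-th blocks of all summands that have one. The iteration runs independently on the summands, and the sum satisfies Assumption~\ref{ass} with $L=8$ and $R^2\le3$. Every iterate has error at least $c/(KM)$, which is the stated bound. If all $\eta_k\le1$, only the first two instances occur. They have $O(K^3)$ blocks, a quadratic $f$ and piecewise linear $g_i$. \qed

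\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:adaptive}.}
Again take $L=8$, so that $\eta_k\le1$. By \eqref{eq:friction}, $\eta_k\le\phi_k+(\theta_k-\gamma_k)_+$. Every free interval thus has mass at most $\eps^2+V$. Apply Lemma~\ref{lem:friction} with $M=1+V$ and $K'=K$. \qed

\end{document}
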